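# Nearly Matching Bounds on Data and Transients in Koopman Set-Membership Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman set-membership control starts from $N$ known observables and a known proportional bound on the residual of a bilinear lifted model whose matrices are unknown. This paper determines the worst-case cost of not knowing the matrices, up to a logarithmic factor in the exponent. We assume that the residual bound holds globally, that the matrices have a known norm bound, and that a designer who knew them could tolerate disturbances $\kappa\ge30$ times as large as the residual. The cost is paid in $T$ offline samples or in a closed-loop transient of size $M$. For a fixed number of bounded inputs, a nonconvex set-membership scheme achieves $T+\ln M\le\exp(O(N\kappa^{-2}\ln\kappa))$. On a family of sampled smooth control-affine systems with three inputs, every method needs $T+\ln M\ge\exp(\Omega(N\kappa^{-2}))$. Both bounds hold up to polynomial factors. For constant $\kappa$ and polynomially many samples, the worst-case overshoot is therefore doubly exponential in $N$. A discrete-time family with five inputs shows that the cost can be superpolynomial even if the state dimension is polylogarithmic in $N$. For linear lifted models of plants with $n$ states and $m$ unconstrained inputs, the dependence on $N$ disappears: if $\kappa\ge14\sqrt{n+m}$, then $n+m$ samples and an adaptive controller give a transient bound independent of $N$.

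## I. Introduction

Koopman operator methods describe a nonlinear plant through a vector of observables. For control-affine plants, the resulting model is bilinear. Its residual is commonly bounded in proportion to the lifted state and the input [2], and such a bound permits robust controller design, for instance by sum-of-squares (SOS) programming [3]. Xie, Xiong, Berberich, Papachristodoulou and Allgöwer [1] combined this description with data informativity [4]. They take the dictionary and the residual bound as known and the matrices as unknown, and they give an SOS condition for stabilizing all models consistent with the data. When the condition fails, one of their suggestions is to collect more data. This raises a basic question. If the plant could be stabilized with a comfortable margin were the matrices known, how many data are needed, and can learning in closed loop replace them?

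Related questions have been answered in other settings. For linear systems, stabilizability as prior knowledge is studied in [5] and minimal experiments in [6]. Worst-case identification can require exponentially many samples [7], [8]. In bandit problems and reinforcement learning, a uniform error of $p$ features is amplified by about $\sqrt p$ unless very many queries are made [9], [10]. These works contain the exponent $p/\kappa^2$ that appears below, but they do not concern stabilization. In adaptive control, exact linear models can force a transient that is singly exponential in the dimension [11]. Searching through candidate controllers tolerates large model errors at the price of a long search [12]. For fully actuated linear systems, [13] combines a singly exponential gain with an error tolerance that is inverse polynomial in the dimension. Online selection of consistent models is analyzed in [14].

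In this work, we answer the question for the model class of [1]. Let $\kappa$ be the ratio between the disturbance level that the true model can tolerate and the residual bound. Under a global residual bound and a known bound on the matrices, we obtain three results.

1. For $\kappa\ge30$ and a fixed number of bounded inputs, a set-membership scheme needs about $\kappa^{O(1+N/\kappa^2)}$ samples. They can be taken offline, or online at the price of a bounded factor in the transient per sample (Theorem 1).
2. With three inputs, no combination of experiments and adaptation improves this exponent by more than a factor of order $\ln\kappa$ (Theorem 3). With five inputs and discrete-time plants, the obstruction also occurs when there are far fewer states than observables (Theorem 4).
3. For linear lifted models with unconstrained inputs, a margin of order $\sqrt{n+m}$ suffices, and the transient bound does not depend on $N$ (Theorem 2).

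To our knowledge, Theorem 3 is the first doubly exponential lower bound on the transient for lifted models with a proportional residual. Our results concern data and transients, and we make no claim of computational efficiency for the bilinear scheme.

Section II states the problem. Section III presents the two controller designs. Section IV constructs the worst-case examples, and Section V concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For a sequence, $\|\cdot\|$ is the $\ell_2$ norm, and $\|\cdot\|_{[a,b]}$ is its restriction to the times $a,\dots,b$. The symbol $\otimes$ is the Kronecker product, and $e_i$ is a standard basis vector. The letters $C,\eta$ and the constants in $O(\cdot)$ are positive and absolute, and $C$ may change between occurrences.

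## II. Problem Setup

We consider an unknown plant
$$x_{t+1}=F(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U\subseteq\mathbb R^m ,$$
for example a control-affine system sampled with a zero-order hold. The dictionary $\Phi\in\mathcal C^1(\mathbb R^n,\mathbb R^N)$ is known, satisfies $\Phi(0)=0$, and has $x$ as its first $n$ entries. We write
$$z=\Phi(x),\qquad \zeta=(z,u),\qquad \xi=(z,u,u\otimes z)\in\mathbb R^p,\qquad p=N+m+mN .$$
A *model* is a matrix $\Theta=[A\ \ B\ \ \tilde B]\in\mathbb R^{N\times p}$. It is *linear* if $\tilde B=0$.

**Assumption 1.** For a known $c>0$ and an unknown model $\Theta_s$,
$$\|\Phi(F(x,u))-\Theta_s\xi\|\le c\|\zeta\|\qquad\text{for all }x\in\mathbb R^n,\ u\in\mathbb U. \tag{1}$$

The bound $c_x\|z\|+c_u\|u\|$ of [1] takes this form, with $c=\sqrt2\,c_x$, after the input is rescaled.

A model $\Theta$ *has margin* $\kappa$ if there is a causal controller $(z_0,\dots,z_t)\mapsto u_t\in\mathbb U$ under which all solutions of $z_{t+1}=\Theta\xi_t+d_t$ in $\mathbb R^N$ satisfy
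$$\kappa c\,\|\zeta\|_{[0,t]}\le\|(z_0,d_0,\dots,d_{t-1})\|\qquad\text{for all }t\ge0. \tag{2}$$
By the small-gain argument, this controller tolerates residuals up to any level below $\kappa c$. Taking $t=0$ shows that $\kappa c\le1$.

**Assumption 2.** For known $\kappa\ge1$ and $L\ge\max\{2,1/c\}$, the model $\Theta_s$ belongs to the set $\mathcal M$ of models that have margin $\kappa$ and satisfy $\|\Theta\|\le L$.

A *procedure* is a deterministic rule that knows $\Phi,\mathbb U,c,\kappa,L$. It first evaluates $F$ at no more than $T$ pairs $(x,u)$, each of which may depend on the earlier outcomes. It then controls the plant causally and may keep learning. It *achieves* $(T,M)$ if
$$\sum_{t\ge0}\|z_t\|^2\le M^2\|z_0\|^2 \tag{3}$$
for every initial state and every plant satisfying Assumptions 1 and 2. Our goal is to determine how small $T$ and $M$ can be.

**Remark 1.** Inequality (3) bounds the overshoot by $M$. It also forces $\|z_t\|$ to halve within $\lceil4M^2\rceil$ steps, so restarting the controller at each halving gives exponential stability. If (1) holds only for $\|\Phi(x)\|\le R_0$, the upper bounds below remain valid for $\|z_0\|\le R_0/M$, because the state then never leaves this set.

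## III. Koopman Set-Membership Controller Design

Section III-A bounds the number of samples that can refute a consistent model by a wide gap. Section III-B turns this bound into a controller for bilinear models, and Section III-C treats linear models.

### A. Counting Falsifying Samples

For $\kappa\ge30$, define
$$k=\left\lceil\frac{600p}{\kappa^2}\right\rceil,\qquad D=\binom{p+k-1}{k},\qquad J=2kD\ln(2L^3).$$
The following lemma combines a determinant argument, as used for the eluder dimension [16], with the tensor-power method of [15].

**Lemma 1.** Let $\kappa\ge30$. Suppose that $a_j,v_j\in\mathbb R^p$, $j=1,\dots,r$, satisfy
$$\|a_j\|\le2L,\qquad\|v_j\|\le2L^2,\qquad|a_j^\top v_j|\ge\tfrac\kappa2-1,\qquad|a_j^\top v_i|\le2\ \text{ for }i<j. \tag{4}$$
Then $r\le J$. Moreover, $J\le\kappa^{2+1200p/\kappa^2}\ln(2L^3)$.

*Proof.* Let $\tau=(\kappa-2)/4$. Then $\tau\ge7\kappa/30\ge7$ and $p/k\le\tau^2/32$. Hence
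$$D\le\big(e(1+p/k)\big)^k\le(\tau^2/7)^k .$$
This gives $\tau^{2k}\ge7D$ and $2kD\le\kappa^{2k}$, and the latter is the second claim.

The vectors $\bar a_j=a_j^{\otimes k}$ and $\bar v_j=v_j^{\otimes k}$ lie in the $D$-dimensional space of symmetric tensors. On this space, define
$$P_1=L^{-2k}I,\qquad P_{j+1}=\frac{DP_j+\bar v_j\bar v_j^\top}{D+1}.$$
The matrix $P_j$ is a convex combination of $P_1$ and the matrices $\bar v_i\bar v_i^\top$ with $i<j$. Thus (4) implies $\bar a_j^\top P_j\bar a_j\le4^k$. By the Cauchy–Schwarz inequality,
$$\bar v_j^\top P_j^{-1}\bar v_j\ge(2\tau)^{2k}/4^k\ge7D .$$
Therefore
$$\frac{\det P_{j+1}}{\det P_j}=\Big(\frac D{D+1}\Big)^D\Big(1+\frac{\bar v_j^\top P_j^{-1}\bar v_j}{D}\Big)\ge\frac8e\ge e .$$
Since $P_{r+1}\preceq(2L^2)^{2k}I$, we obtain $e^r\le(2L^3)^{2kD}$. ∎

### B. Controller Design for Bilinear Models

For stored transitions $(x_i,u_i,x_i^+)$, the consistent set of [1] is
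$$\Sigma=\{\Theta:\ \|\Phi(x_i^+)-\Theta\xi_i\|\le c\|\zeta_i\|\text{ for all }i\}.$$
Instead of stabilizing all of $\Sigma$, the following scheme trusts one member at a time.

1. Choose any $\hat\Theta\in\Sigma\cap\mathcal M$. This set contains $\Theta_s$.
2. Start a controller that achieves (2) for $\hat\Theta$ at the current lifted state.
3. If a transition satisfies $\|z_{t+1}-\hat\Theta\xi_t\|>\frac{\kappa c}2\|\zeta_t\|$, call it *falsifying*, store it, and return to Step 1.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold with $\kappa\ge30$, and that $\|u\|\le L$ for all $u\in\mathbb U$.

(a) Without offline data, the scheme achieves $M=(2L^3)^{J+1}$.

(b) There are at most $J$ offline samples, at locations that do not depend on the plant, with which the scheme achieves $M=2/(\kappa c)$.

*Proof.* To a pair $(x,u)$ with $\zeta\ne0$ assign $v=\xi/(c\|\zeta\|)$. Since $\|\xi\|\le\sqrt{1+L^2}\,\|\zeta\|$, we have $\|v\|\le2L^2$. A transition with $\zeta=0$ is never falsifying, by (1).

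Consider a falsifying transition and let $E=\hat\Theta-\Theta_s$. By (1), $\|Ev\|>\kappa/2-1$. For every sample stored earlier, $\|Ev_i\|\le2$, because both models lie in $\Sigma$. Hence $a=E^\top Ev/\|Ev\|$ satisfies
$$\|a\|\le2L,\qquad a^\top v>\kappa/2-1,\qquad|a^\top v_i|\le2\ \text{ for all stored }i. \tag{5}$$
By Lemma 1, there are at most $J$ falsifying transitions.

Suppose that Step 2 starts at time $t_0$ and that none of the transitions between $t_0$ and $t$ is falsifying. Applying (2) with $d_s=z_{s+1}-\hat\Theta\xi_s$ gives
$$\kappa c\|\zeta\|_{[t_0,t]}\le\|z_{t_0}\|+\tfrac{\kappa c}2\|\zeta\|_{[t_0,t]},$$
and hence
$$\|\zeta\|_{[t_0,t]}\le\tfrac2{\kappa c}\|z_{t_0}\|\le L\|z_{t_0}\|. \tag{6}$$
Every transition satisfies $\|z_{t+1}\|\le(L\sqrt{1+L^2}+1)\|\zeta_t\|\le2L^2\|\zeta_t\|$. The norm of the lifted state therefore grows by at most $2L^3$ from one start to the next. Summing (6) over the starts gives
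$$\|z\|\le L\sum_{0\le j\le J}(2L^3)^j\|z_0\|\le(2L^3)^{J+1}\|z_0\|,$$
which proves (a).

For (b), choose the sample locations one at a time. Add a pair $(x,u)$ as long as (5) holds for its vector $v$ and some $a$. This rule does not involve $F$, and by Lemma 1 it stops after at most $J$ pairs. Once these samples are stored, no transition can be falsifying. Thus (6) holds with $t_0=0$ for all $t$. ∎

**Remark 2.** If $\kappa^2\ge600p$, then $J=2p\ln(2L^3)$ is linear in $p$. The proof uses the model-based controllers only through (6). They may therefore be replaced by other robust designs that guarantee such a bound, for example the rational controllers of [3] at an inflated residual level. The selection in Step 1 is in general a nonconvex problem.

### C. Controller Design for Linear Models

We now let $\Theta_s$ be linear and write $G_s=[A_s\ \ B_s]$. If $\mathbb U$ is bounded, scaling up $(z_0,d)$ in (2) shows that $u=0$ already satisfies (2). We therefore take $\mathbb U=\mathbb R^m$. The next fact is classical [17], and we include its proof.

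**Lemma 2.** If $\mathbb U=\mathbb R^m$ and a linear model $G$ has margin $\kappa$, then (2) is achieved by a linear feedback $u=Kz$.

*Proof.* Let $\gamma=1/(\kappa c)$ and $\gamma'>\gamma$. Define $V_0=0$ and
$$V_{j+1}(z)=\min_u\max_d\big\{\|\zeta\|^2-\gamma'^2\|d\|^2+V_j(G\zeta+d)\big\}.$$
By induction, $V_j$ is a quadratic form with $0\le V_j(z)\le\gamma^2\|z\|^2$. Indeed, this bound makes the next maximization strictly concave. The maximizing disturbances then force a $(j+1)$-step cost of at least $V_{j+1}(z)$ on every causal controller, including the one in (2).

The forms increase to a fixed point. Its minimizer $u=Kz$ gives
$$\|\zeta\|_{[0,t]}^2\le\gamma^2\|z_0\|^2+\gamma'^2\|d\|_{[0,t-1]}^2 .$$
In particular $\|K\|\le\gamma$, and a limit point of $K$ as $\gamma'\downarrow\gamma$ achieves (2). ∎

The design rests on two observations. First, a linear lifted model nearly preserves the tangent space of the dictionary at the origin, a property that [18] imposes by construction. Second, every trajectory that fails to decay is close to a trajectory in this tangent space. Each failure therefore indicates a direction in which to correct the controller. We count the corrections by Novikoff's perceptron argument [19], in the spirit of Yakubovich's recursive goal inequalities [20].

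**Theorem 2.** Let $\mathbb U=\mathbb R^m$ and $\kappa\ge14\sqrt{n+m}$. There is a procedure that uses $n+m$ offline samples and achieves (3) with
$$\ln M\le C\,mL^{10}\ln(mL)$$
for all plants that satisfy Assumptions 1 and 2 with a linear model $\Theta_s$.

*Proof.* Let $\nu=\sqrt{n+m}$ and $\gamma=1/(\kappa c)\le L/14$. Let $K$ be the gain from Lemma 2 for $G_s$. It is unknown to the procedure.

*Step 1: the tangent model.* Let $\mathcal T=\operatorname{im}\Phi'(0)$ and $\mathcal V=\mathcal T\times\mathbb R^m$. Choose an orthonormal basis $\zeta^i=(\Phi'(0)x^i,u^i)$ of $\mathcal V$ and sample $x_+^i=F(\epsilon x^i,\epsilon u^i)$. Define a linear map $G_0:\mathcal V\to\mathcal T$ by
$$G_0\zeta^i=\Phi'(0)x^i_+/\epsilon .$$
By (1), $\|\Phi(x_+^i)-\epsilon G_s\zeta^i\|\le c\epsilon+o(\epsilon)$. Since $\|x_+^i\|\le\|\Phi(x_+^i)\|$, we also have $\Phi(x_+^i)=\Phi'(0)x_+^i+o(\epsilon)$. The $o(\epsilon)$ terms are bounded in terms of $\Phi$ and $L$ alone. We can thus fix $\epsilon$ in advance so that $\|(G_0-G_s)\zeta^i\|\le2c$ for all $i$.

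Let $G'=[A'\ \ B']$ agree with $G_0$ on $\mathcal V$ and with $G_s$ on $\mathcal V^\perp$. Then $\|G'-G_s\|\le2c\nu\le1$, and the plant satisfies
$$z_{t+1}=G'\zeta_t+r_t,\qquad\|r_t\|\le3c\nu\|\zeta_t\|. \tag{7}$$
Since $2c\nu\gamma\le1/7$, inequality (2) shows that solutions of $z_{t+1}=G'\zeta_t+d_t$ with $u_t=Kz_t$ satisfy, on every horizon,
$$\|\zeta\|\le\tfrac76\gamma\,(\|z_0\|+\|d\|). \tag{8}$$

*Step 2: decomposition of trajectories.* Let $b=\lceil L^2\rceil$, and stack signals over the times $0,\dots,b-1$. A matrix acting on such signals is called causal if it is block lower triangular.

Let $\mathcal N$ be the known matrix that maps an input sequence to the resulting state-input trajectory of $G_0$ from the zero state. It is injective, so $\mathcal N^\top\mathcal N=S^\top S$ for an invertible lower triangular $S$. The known matrix $Q=\mathcal NS^{-1}$ has orthonormal columns.

For an arbitrary signal $\zeta$, put $v_t=u_t-Kz_t$ and define $\zeta^g$ by
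$$z_0^g=0,\qquad u_t^g=Kz_t^g+v_t,\qquad z^g_{t+1}=G'\zeta_t^g .$$
Since $G'$ maps $\mathcal V$ into $\mathcal T$, the signal $\zeta^g$ is a trajectory of $G_0$. Hence $\zeta^g=Q\Lambda_s\zeta$, where $\Lambda_s:\zeta\mapsto Su^g$ is linear and causal.

Inequality (2) at $t=0$ gives $\|[-K\ \ I]\|\le L$. Applying (8) with $d=B'v$ yields
$$\|\Lambda_s\|\le\Big(1+\frac{L(L+1)}{12}\Big)L\le L^3,\qquad\|\Lambda_s\|_F^2\le mbL^6 .$$
If $\zeta$ is a plant trajectory, then $\zeta-\zeta^g$ is the response of $G'$ under $u=Kz$ to $z_0$ and $r$. By (7) and (8),
$$\|\zeta-Q\Lambda_s\zeta\|\le\tfrac L{12}\|z_0\|+\tfrac14\|\zeta\|. \tag{9}$$

*Step 3: the controller.* The controller stores a causal matrix $\Lambda$, initially zero, and works in episodes. Time is counted from zero in each episode.

Consider the $m\times m$ block of $\Lambda$ that multiplies $u_t$ in block row $t$. Let $E$ contain an orthogonal polar factor of this block in the same position, for each $t$, and be zero elsewhere. Then $\|E\|=1$, and the corresponding blocks of $\Lambda+E$ have all singular values at least one. At time $t$, the controller solves block row $t$ of
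$$(\Lambda+E)\zeta=0$$
for $u_t$.

The episode ends at the first $t\in\{1,\dots,b\}$ with $\|z_t\|\le\|z_0\|/2$. If there is no such time, it ends at $t=b$ as a *failure*. After a failure, $\Lambda$ is replaced by $\Lambda+X$, where $X$ is the causal part of $Q^\top\zeta\zeta^\top/\|\zeta\|^2$.

*Step 4: the number of failures.* In a failure, $\|\zeta\|\ge\sqrt b\,\|z_0\|/2$, so (9) gives $\|\zeta-Q\Lambda_s\zeta\|\le\|\zeta\|/2$. Every causal $Y$ satisfies $\langle X,Y\rangle=\zeta^\top QY\zeta/\|\zeta\|^2$. Together with $\Lambda\zeta=-E\zeta$, this yields
$$\langle X,\Lambda_s\rangle\ge\tfrac12,\qquad\langle X,\Lambda\rangle\le1,\qquad\|X\|_F\le1 .$$
After $j$ failures, $\langle\Lambda,\Lambda_s\rangle\ge j/2$ and $\|\Lambda\|_F^2\le3j$. The Cauchy–Schwarz inequality gives $j\le J':=12mbL^6$.

*Step 5: the transient.* Within an episode, let $\sigma_t=\|(\zeta_0,\dots,\zeta_{t-1},z_t)\|$. Then $\|u_t\|\le\sqrt{3J'}\,\sigma_t$ and $\|z_{t+1}\|\le2L\|\zeta_t\|$. Thus $\sigma_{t+1}\le g\sigma_t$ with $g^2=(1+4L^2)(1+3J')$.

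A failure multiplies the norm of the state by at most $g^b$, and every other episode at least halves it. Episode number $i\ge0$ therefore starts at no more than $(2g^b)^{J'}2^{-i}$ times the initial norm. Its contribution to the $\ell_2$ norm is at most $g^b$ times its starting norm. Summation gives (3) with $M=(2g^b)^{J'+1}$, which is the claimed bound. ∎

## IV. Worst-Case Examples

The examples share one mechanism. An unstable coordinate is too large to be recovered by the bounded additive input. It can be recovered through a hidden coupling, but only while a register, steered by the bilinear terms, points in an unknown direction $w$. In almost all other directions, the residual cancels the coupling. Hiding a direction in this way goes back to [9], [10]. What has to be shown here is that a few inputs can steer the register robustly and that the construction comes from a plant.

Throughout, $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $[-1,1]$, and equals one outside $[-2,2]$. We verify margins with the following lemma.

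**Lemma 3.** Let $\Theta$ be a model, $b\in\mathbb N$ and $C_0\ge1$. Suppose that for every $z_0\in\mathbb R^N$ there are $u_0,\dots,u_{b-1}\in\mathbb U$ such that

- the undisturbed solution satisfies $\|\zeta_t\|\le C_0\|z_0\|$ for $t<b$ and $\|z_b\|\le\|z_0\|/2$;
- every product of consecutive matrices $A+\tilde B(u_t\otimes I)$ has norm at most $C_0$.

Then $\Theta$ has margin $\kappa$ whenever $4C_0^2b\,\kappa c\le1$.

*Proof.* Divide time into blocks of length $b$. In each block, apply the sequence assigned to the state at its start. Let $\alpha_j$ be the norm of that state, and let $\delta_j$ be the sum of $\|d_t\|$ over block $j$.

The input is fixed within a block, so superposition applies. It gives $\alpha_{j+1}\le\alpha_j/2+C_0\delta_j$, and $\|\zeta_t\|\le C_0(\alpha_j+\delta_j)$ in block $j$. Hence $\|\alpha\|\le2\|z_0\|+2C_0\|\delta\|$. Since $\|\delta\|\le\sqrt b\,\|d\|$,
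$$\|\zeta\|\le2C_0\sqrt b\,\|z_0\|+3C_0^2b\|d\|\le4C_0^2b\,\|(z_0,d)\| .$$
Causality gives (2). ∎

### A. Sampled Control-Affine Systems

**Theorem 3.** Let $N$ be even, $\kappa\ge1$ and $L\ge C\kappa^2N^2$. Let $n=N$, $\Phi(x)=x$ and $\mathbb U=[-1,1]^3$. There is $c\ge1/L$ such that every procedure achieving $(T,M)$ satisfies
$$T+L\ln(6M)\ge\tfrac12\exp(\eta N/\kappa^2).$$
This remains true if the procedure only has to ensure $\sup_t\|z_t\|\le M\|z_0\|$, and only for sampled smooth control-affine plants.

*Proof.* *Step 1: the plants.* Let $\ell=N-1$ and $x=(s,q)\in\mathbb R\times\mathbb R^\ell$. Since $\ell$ is odd, the cyclic shift $e_i\mapsto e_{i+1}$ equals $e^W$ for a real skew-symmetric $W$ with $\|W\|\le\pi$. For large absolute integers $C_1$ and $C_2$, set
$$\Omega=C_1\ell,\qquad\mu=\frac1{C_2\kappa},\qquad\Delta=\frac1{\Omega\lceil\Omega/\mu\rceil},\qquad\beta=\frac{4e}{e-e^{-3}} .$$
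Until the end of Step 2, unnamed constants do not depend on $C_1$ or $C_2$. Consider
$$\dot s=s+2u_1+\beta u_3h(x),\qquad\dot q=-3q+\Omega\,(u_1Wq+u_2se_1). \tag{10}$$
For a unit vector $w\in\mathbb R^\ell$, let $F_w$ be (10), sampled with period $\Delta$, for
$$h(x)=w^\top q\;\chi\Big(\frac{w^\top q}{\mu\sqrt{1+\|x\|^2}}\Big).$$
Let $F_0$ be the sampled system for $h=0$. Let $\mathcal B_w$ be the bilinear system (10) with $h=w^\top q$, and let $\Theta_w$ be its explicit Euler discretization with step $\Delta$.

The vector fields of $F_w$ and $\mathcal B_w$ differ by at most
$$2\beta\mu|u_3|\sqrt{1+\|x\|^2}\le2\beta\mu\|\zeta\| .$$
Both are $O(\Omega\|\zeta\|)$, and that of $\mathcal B_w$ has Lipschitz constant $O(\Omega)$ in $x$. The one-step error is therefore $O(\Delta\mu+\Delta^2\Omega^2)\|\zeta\|$. As $\Delta\Omega^2\le\mu$, Assumption 1 holds for $F_w$ and $\Theta_w$ with $c=C_3\Delta\mu$, where $C_3$ does not depend on $C_1$ or $C_2$.

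*Step 2: the margin.* We construct inputs of duration $2$ for $\mathcal B_w$, starting at $z_0=(s,q)$.

If $\|z_0\|\le1$, apply the constant input $u_1=-e^2s/(2e^2-2)$, $u_2=u_3=0$. It brings $s$ to zero and multiplies $\|q\|$ by $e^{-6}$.

If $\|z_0\|>1$, apply the following input of duration one twice. Keep $u_3=1$. For $i=1,\dots,\ell$, apply first $(u_1,u_2)=(1,0)$ and then $(u_1,u_2)=(0,-w_{\ell+1-i})$, each for the time $1/\Omega$. For the remaining time, set $u_1=u_2=0$.

During the pulses, the terms containing $\Omega$ alternately shift $q$ and add a multiple of $s$ to its first entry. On their own, they map $(s,q)$ to $(s,q-sw)$, and all their intermediate transition matrices have norm at most $2$. The pulses last $2/C_1$ in total, so the other terms change this result by $O(\|z_0\|/C_1)$.

The flow over the remaining time is within $O(1/C_1)$ of the map $(s,q)\mapsto(e(s+w^\top q),e^{-3}q)$. One period therefore acts, up to an error $O(\|z_0\|/C_1)$, as
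$$P(s,q)=\big(e\,w^\top q,\ e^{-3}(q-sw)\big).$$
Its square is
$$P^2(s,q)=\big(e^{-2}(w^\top q-s),\ e^{-6}(q-sw)-e^{-2}ww^\top q\big),$$
which has norm below $1/4$.

For large $C_1$, the final state of $\mathcal B_w$ thus has norm at most $\|z_0\|/3$ in both cases. In both cases, all transition matrices are $O(1)$, and the state and input are $O(\|z_0\|)$.

All switching times are multiples of $\Delta$. The Euler errors over the $b=2/\Delta$ steps sum to $O(\Delta\Omega^2)=O(\mu)$. By the discrete Gronwall inequality, $\Theta_w$ satisfies the hypotheses of Lemma 3 with an absolute $C_0$, provided that $C_2$ is large. Since
$$4C_0^2b\,\kappa c=8C_0^2C_3/C_2,$$
it has margin $\kappa$ for large $C_2$. With $C_1,C_2$ now fixed, $\|\Theta_w\|=O(1)$ and $1/\Delta\le1/c=O(\kappa^2N^2)$. Hence Assumption 2 holds.

*Step 3: indistinguishability.* Extend the procedure arbitrarily to observations on which it is undefined, and run it on $F_0$ with $x_0=(3,0)$. Since $\dot s\ge s-2$, we have $s_t\ge e^{t\Delta}$. Thus $\|z_t\|>M\|z_0\|$ at some time $t\le L\ln(6M)$. Up to that time, the procedure has seen at most $T+t$ transitions.

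Suppose that such a transition starts at a state with $|w^\top q|\le\mu\|q\|/2$. During the sampling interval, the solution for $h=0$ moves by at most
$$O(\Delta\Omega)\sqrt{1+\|x\|^2}\le\tfrac\mu4\sqrt{1+\|x\|^2},$$
where we use that $\Delta\Omega\le\mu/C_1$ and $C_1$ is large. The argument of $\chi$ then stays in $[-1,1]$, so $F_w$ and $F_0$ make the same transition.

For $w$ uniform on the sphere and a fixed unit vector $v$, one has $\Pr(|w^\top v|>\varepsilon)\le2e^{-\ell\varepsilon^2/2}$ [21]. If $2(T+t)e^{-\ell\mu^2/8}<1$, some $F_w$ therefore reproduces the whole run and violates the overshoot bound. Hence $T+t\ge\frac12e^{\ell\mu^2/8}$. ∎

Theorems 1 and 3 together give the main conclusion.

**Corollary 1.** Let $\mathbb U=[-1,1]^3$, let $N$ be even, and let $30\le\kappa\le N$. Let $L$ equal the lower limit in Theorem 3. Denote by $\mathcal C$ the worst case, over dictionaries with $N$ observables and residual levels $c$, of the least achievable value of $T+\ln(6M)$. Then
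$$\eta\,\frac N{\kappa^2}-C\ln N\ \le\ \ln\mathcal C\ \le\ C\,\frac N{\kappa^2}\ln\kappa+C\ln N .$$

**Remark 3.** The cost is polynomial for $\kappa=\Omega(\sqrt N)$ and superpolynomial for $\kappa=o(\sqrt{N/\ln N})$. For constant $\kappa$ and $T=e^{o(N)}$, every procedure has overshoot $\exp(\exp(\Omega(N)))$ on some plant. In the example, $A$ and $B$ are known, and only one row of $\tilde B$ is uncertain. The vector fields all coincide near the origin, so local data carry no information about $w$.

### B. Few States and Many Observables

Theorem 3 has $n=N$, whereas Koopman models typically have $N\gg n$. In view of Theorem 2, one might hope that a margin of order $\sqrt{n+m}$ always suffices. The next example rules this out for bilinear models.

**Theorem 4.** Let $\kappa\ge1$, let $k\ge2$ be even, and let $\mathbb U$ be the unit $\ell_1$ ball of $\mathbb R^5$. There are a smooth dictionary and constants $c,L$ with
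$$n\le Ck\ln^2(k\kappa),\qquad k\kappa^2\le N\le2n+Ck\kappa^2,\qquad L\le C\kappa n,$$
such that every procedure achieving $(T,M)$ satisfies
$$T+L\ln(6M)\ge2^k .$$
This remains true for the overshoot alone and for smooth discrete-time control-affine plants.

*Proof.* Let $\mu=1/(C_2\kappa)$ for a large absolute $C_2$, and set
$$\ell=\lceil4k/\mu^2\rceil,\quad H=\lfloor k\log_2\ell\rfloor+1,\quad\lambda=1+\tfrac1H,\quad\rho=1-\tfrac1H,\quad\beta=16e^3 .$$

*Step 1: directions that can be reached quickly.* Choose bits $\omega_1,\dots,\omega_{\ell+H}$ such that any $k$ of the windows $(\omega_{a+1},\dots,\omega_{a+H})$, $a=1,\dots,\ell$, are linearly independent over $\mathbb F_2$.

Such bits exist. For random bits, the sum of a nonempty set of windows is uniform in $\mathbb F_2^H$, because each successive entry contains a new bit. There are at most $\ell^k<2^H$ nonempty sets of at most $k$ windows, so with positive probability none of their sums vanishes.

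On $\mathbb R^{\ell+H}$, let $Z$ be the nilpotent shift $e_a\mapsto e_{a+1}$, and let $\Gamma=\operatorname{diag}((-1)^{\omega_a})$. Define
$$\bar w=\ell^{-1/2}(e_1+\dots+e_\ell),\qquad w_\sigma=(\Gamma^{\sigma_H}Z)\cdots(\Gamma^{\sigma_1}Z)\,\bar w\quad\text{for }\sigma\in\{0,1\}^H .$$
Entry $a+H$ of the unit vector $w_\sigma$ is $\ell^{-1/2}(-1)^{\sum_j\sigma_j\omega_{a+j}}$. For uniform $\sigma$, these signs are $k$-wise independent, as in the standard construction [22]. Every fixed $\psi$ therefore satisfies $\mathbb E(w_\sigma^\top\psi)^k\le(k/\ell)^{k/2}\|\psi\|^k$. By Markov's inequality,
$$\Pr\big(|w_\sigma^\top\psi|>\mu\|\psi\|\big)\le2^{-k}. \tag{11}$$

*Step 2: plant and dictionary.* Let $\epsilon=\mu/H$ and $R=\lceil8H\ln(1/\epsilon)\rceil$. The state is $x=(s,y_1,\dots,y_R)$ with $y_j\in\mathbb R^4$. The variables $y_j$ form the delay line
$$y_1^+=\epsilon\,(u_1,u_2,u_3,u_4s),\qquad y_{j+1}^+=\sqrt\rho\,y_j .$$
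Write $\bar y_j=y_j/(\epsilon\rho^{(j-1)/2})$. For a vector $y$ with at least three entries, let
$$Y(y)=\rho\,\phi(y)\big(y^{(1)}Z+y^{(2)}\Gamma Z+y^{(3)}I\big).$$
Here $\phi$ is a smooth function of the first three entries with values in $[0,1]$. It equals one when their $\ell_1$ norm is at most $1$, and zero when that norm exceeds $\rho^{-1/4}$. Thus $\|Y\|\le\rho^{3/4}$ everywhere.

The dictionary is $\Phi(x)=(x,\psi(x))$ with
$$\psi(x)=\sum_{j=1}^R Y(\bar y_1)\cdots Y(\bar y_{j-1})\,\bar w\ \bar y_j^{(4)} .$$
For $w=w_\sigma$, the plant $F_w$ consists of the delay line and
$$s^+=\lambda s+u_5+\frac\beta Hu_3\,w^\top\psi\ \chi\Big(\frac{w^\top\psi}{\mu\sqrt{1+\|\psi\|^2}}\Big),\qquad\psi=\psi(x).$$
The plant $F_0$ is obtained by deleting the last term. Let $\Theta_w$ be the bilinear model
$$\begin{aligned}
s^+&=\lambda s+u_5+\tfrac\beta Hu_3w^\top\psi,\qquad y_1^+=0,\qquad y_{j+1}^+=\sqrt\rho\,y_j,\\
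\psi^+&=\rho\,(u_1Z+u_2\Gamma Z+u_3I)\psi+u_4s\,\bar w .
\end{aligned}$$

The residual is at most $2\beta\epsilon\|\zeta\|$ in the $s$ row and $\epsilon\|\zeta\|$ in the $y$ rows. In the $\psi$ rows it is, up to sign, $Y(u)$ times the last summand of $\psi(x)$. Its norm there is at most $\rho^{R/4}\|x\|/\epsilon\le\epsilon\|x\|$. Hence Assumption 1 holds with $c=(2\beta+2)\epsilon$.

*Step 3: the margin.* We use Lemma 3 with $b=2H+2$. If $|s_0|\le1/2$, apply $u=-\lambda s_0e_5$ and then zeros. This brings $s$ and $\psi$ to zero.

Otherwise, apply the following inputs, with $g$ chosen below:

- $u=-ge_4$ at $t=0$;
- $u=e_{1+\sigma_t}$ for $1\le t\le H$;
- $u=e_3$ for $H<t\le2H$;
- $u=0$ at $t=2H+1$.

Then $\psi_t=-gs_0\rho^{t-1}w$ for $H<t\le2H$, and $\psi_b=0$. Moreover,
$$s_b=\lambda^bs_0\Big(1-g\,\frac\beta H\sum_{t=H+1}^{2H}\lambda^{-t-1}\rho^{t-1}\Big).$$
Each summand is at least $e^{-3}/16=1/\beta$, so some $g\in(0,1]$ gives $s_b=0$.

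In both cases, $\|u_t\|\le2|s_0|$, and the decoupled $y$ part contracts by $\rho^{H+1}<1/2$. In the norm $|s|+\|\psi\|$, the first transition matrix has norm at most $3$, and each later one has norm at most $1+\beta/H$. Lemma 3 thus applies with an absolute $C_0$. Since $b\kappa c=O(1/C_2)$, the model has margin $\kappa$ for large $C_2$.

Assumption 2 now holds with $L=C\kappa H\ge3H$. The stated bounds on the dimensions follow from $n=1+4R$ and $N=n+\ell+H$.

*Step 4: indistinguishability.* Run the procedure on $F_0$ from $x_0=(2H,0)$. Then $s_t\ge H+H\lambda^t$ and $\lambda^H\ge2$. Hence $\|z_t\|>M\|z_0\|$ at some time $t\le L\ln(6M)$.

The plants $F_w$ and $F_0$ agree at every state with $|w^\top\psi(x)|\le\mu\|\psi(x)\|$. If $T+t<2^k$, then by (11) some $F_{w_\sigma}$ reproduces the whole run, which is a contradiction. ∎

**Remark 4.** Take $k=2\lceil\ln^2\kappa\rceil$ and let $\kappa\to\infty$. Then $n=O(\ln^4N)$ and $\kappa=\Theta(\sqrt N/\ln N)$, so $\kappa$ far exceeds $\sqrt{n+m}$. Nevertheless, $T+\ln M$ is superpolynomial in $N$. For linear models with unconstrained inputs and the same $n,m,N,\kappa,L$, Theorem 2 gives a polynomial bound.

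**Remark 5.** Some growth of the margin is needed in Theorem 2 as well. Let $\Phi(x)=x=(s,q)\in\mathbb R\times\mathbb R^m$ and
$$s^+=2s+w^\top q\,\chi\Big(\frac{w^\top q}{\mu\|q\|}\Big),\qquad q^+=u,$$
where the coupling is zero at $q=0$. The linear model with coupling $w^\top q$ has $c=2\mu$. The feedback $u=-2(2s+w^\top q)w$ brings this model to zero in two steps. By Lemma 3, it has margin $\kappa$ for $\mu=1/(C\kappa)$. The argument in Step 3 of Theorem 3 then gives
$$T+\log_2(2M)\ge\tfrac12e^{\eta m/\kappa^2}.$$
Thus, for $n=m+1$, the order $\sqrt{n+m}$ is necessary for a polynomial cost, up to a factor $\sqrt{\ln m}$.

## V. Conclusion

This paper quantified the cost of unknown matrices in Koopman set-membership control under a global proportional residual bound and a known margin. For bilinear models with three bounded inputs, the worst-case sum of the number of samples and the logarithm of the transient is exponential in $N/\kappa^2$. The upper and lower exponents differ by a factor of order $\ln\kappa$. For linear models with unconstrained inputs and $\kappa\ge14\sqrt{n+m}$, adaptation removes the dependence on the lifting dimension.

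The logarithmic gap and the bilinear case with one or two inputs remain open. The margins in our bilinear examples are attained by time-varying controllers, so the lower bounds do not settle the smaller class of models that admit a quadratic Lyapunov certificate.
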